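\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gr}{\nabla}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Spider}{\textsc{Spider}}

\title{\textbf{Variance-reduced Clipping without a Descent Lemma}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under $(L_0,L_1)$--smoothness, the curvature of an objective may grow with its gradient. Reisizadeh, Li, Das and Jadbabaie showed that a clipped version of {\Spider} still finds an $\epsilon$--stationary point with $\cO(\epsilon^{-3})$ stochastic gradients, or $\cO(\sqrt n\,\epsilon^{-2}+n)$ for a sum of $n$ functions. We give a short proof of both results, for the same algorithm and with the same assumptions and constants. Smoothness is used once, to show that the gradient moves by at most $2\epsilon$ plus the current estimation error during a step. The mean value theorem turns this into a deterministic bound on the number of non-stationary iterates, and the theorems follow by taking its expectation. The argument needs no descent lemma and no Gr\"onwall-type estimate, and it covers every epoch length and confidence level.
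\end{abstract}

\section{Introduction}

Let $F:\R^d\to\R$ be differentiable, bounded below and possibly non-convex. We consider its minimization in the \emph{stochastic} setting,
\begin{equation}\label{eq:stoch}
F(x)=\E_\xi[f(x;\xi)],
\end{equation}
and in the \emph{finite-sum} setting,
\begin{equation}\label{eq:fs}
F(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The cost of an algorithm is the number of sampled gradients it needs to reach a point with $\|\gr F(x)\|=\cO(\epsilon)$.

Motivated by the training of language models, \citet{zhang2020why} allowed the local Lipschitz constant of $\gr F$ to be as large as $L_0+L_1\|\gr F(x)\|$. \citet{rldj} proved that the optimal rates of smooth optimization survive this relaxation. Their method combines the {\Spider} gradient estimator $v_k$ of \citet{fang} with a stepsize clipped by both $\|v_k\|$ and $\|v_k\|^2$.

Their proof follows the smooth analysis and corrects each stage for the unbounded curvature. The descent lemma acquires cubic terms. The variance recursion acquires a growth factor, whose powers must be estimated. The progress per step saturates, so the final guarantee is recovered from a truncated expectation of $\|v_k\|$. This suggests a question.
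\begin{tcolorbox}
\centering\emph{Can the unbounded curvature be removed once, before the convergence analysis begins?}
\end{tcolorbox}

It can. Let $\delta_k=\|v_k-\gr F(x_k)\|$. We show that throughout step $k$, the sampled gradients change by at most $2\epsilon+\delta_k$ in root mean square. No other consequence of smoothness is needed. In particular, we never have to show that an accurate step decreases $F$. We count the non-stationary iterates directly: for \emph{arbitrary} directions $v_k$ and $\epsilon\le L_0/(20L_1)$,
\begin{equation}\label{eq:intro}
20\epsilon\cdot\#\{k<K:\|\gr F(x_k)\|>24\epsilon\}
\le \frac{L_0}{\epsilon}\big(F(x_0)-\inf F\big)+\sum_{k<K}(2\epsilon+7\delta_k).
\end{equation}
The same one-step bound gives $\E\delta_k\le\epsilon$ for {\Spider}. For the prescribed $K$, the right side of \eqref{eq:intro} then has mean below $10\epsilon K$. So on average at least half of the iterates are stationary, which is the desired guarantee.

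\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.6cm}p{7cm}p{5cm}}
\toprule
Task & \citet{rldj} & This paper\\
\midrule
Using smoothness & Separate expansions for descent and for variance & One bound, $2\epsilon+\delta_k$\\
Change in $F$ & Taylor integral, polarization, absorption of cubic terms (their Lemma 2) & Mean value theorem\\
Estimator error & Geometric recursion, with its growth factor estimated in each setting (their Lemmas 3, 4) & A fixed increment per step, for both settings\\
Output guarantee & Linear minorant of the progress, truncated expectation, two Markov bounds, union bound & Expectation of the count \eqref{eq:intro}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\medskip\noindent\textbf{Contributions.}
We reprove Theorems 3 and 4 of \citet{rldj} by one argument, given in full in Appendix~\ref{app:core}. Table~\ref{tab} shows what it replaces. No result from the optimization literature is used in it. The algorithm and the rates are theirs, and our contribution is the proof.

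\medskip\noindent\textbf{Notation.}
Norms are Euclidean, and $c/0=\infty$ for $c>0$. We put $\Delta=F(x_0)-\inf F$ and assume $\Delta>0$, since otherwise $x_0$ is a minimizer. The average of $\gr f(x;\xi)$ over a batch $\cS$ is written $\gr f(x;\cS)$.

\medskip\noindent\textbf{Related work.}

\smallskip\noindent\textbf{Clipping and normalization.}
Treating iterates with large and small gradients separately is a common device in the analysis of clipping \citep{zhang2020why,koloskova}. The idea that a step of bounded length should be charged for the estimation error itself, rather than its square, comes from analyses of normalized methods such as that of \citet{cutkosky}. \citet{jin} carried it over to generalized smoothness. We borrow both ideas. Those works start from a quadratic upper bound on $F$, which we do not use. For the problem without averaged smoothness, \citet{liang} recently determined the optimal stochastic complexity.

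\smallskip\noindent\textbf{Variance reduction.}
The recursive estimator and the orthogonality of its error increments are due to \citet{nguyen} and \citet{fang}. \citet{lodhi} gives a concise account of the case $L_1=0$, by way of a descent lemma. From \citet{rldj} we keep the splitting $\|\gr F(x_k)\|\le\|v_k\|+\delta_k$, the target $\E\delta_k^2\le\epsilon^2$, and the division of $24\epsilon$ into $20\epsilon+4\epsilon$. Concurrently with that work, \citet{chen} obtained $\cO(\epsilon^{-3})$ for normalized {\Spider} under a symmetric smoothness condition involving the norms of sampled gradients. \citet{upadhyay} study normalized STORM under that condition with growing noise. These two papers use different steps and hypotheses from the theorems below. The simplest earlier proof of those theorems that we know is the original one.

\section{Preliminaries}

\subsection{$(L_0,L_1)$--smoothness}

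We regard \eqref{eq:fs} as the case of \eqref{eq:stoch} in which $\xi$ is uniform on $\{1,\dots,n\}$ and $f(x;i)=f_i(x)$. The hypotheses of \citet{rldj} then read as follows.

\begin{assumption}[Averaged $(L_0,L_1)$--smoothness]\label{as:smooth}
For some $L_0>0$ and $L_1\ge0$, all $x,y$ with $\|x-y\|\le1/L_1$ satisfy
\[
\big(\E_\xi\|\gr f(x;\xi)-\gr f(y;\xi)\|^2\big)^{1/2}\le\big(L_0+L_1\|\gr F(x)\|\big)\|x-y\|.
\]
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
For all $x$, we have $\E_\xi\gr f(x;\xi)=\gr F(x)$ and $\E_\xi\|\gr f(x;\xi)-\gr F(x)\|^2\le\sigma^2$.
\end{assumption}

Assumption~\ref{as:noise} is imposed only in the stochastic setting. Sampled gradients of a finite sum are automatically unbiased, so unbiasedness is in force throughout the paper.

\subsection{Gradient clipping}

Given an accuracy $\epsilon>0$ and a direction $v$, the stepsize is
\begin{equation}\label{eq:eta}
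\eta(v)=\min\Big\{\frac1{2L_0},\ \frac{\epsilon}{L_0\|v\|},\ \frac{\epsilon}{L_1\|v\|^2}\Big\}.
\end{equation}
The only upper bounds on it that we use are
\begin{equation}\label{eq:clip}
L_0\,\eta(v)\|v\|\le\epsilon
\qquad\text{and}\qquad
L_1\,\eta(v)\|v\|^2\le\epsilon .
\end{equation}

\section{Main Results}

\subsection{{\Spider}}

Algorithm~\ref{alg} is the method of \citet{rldj}. We call $k$ a \emph{refresh} if $q$ divides $k$. Batches consist of fresh independent samples, except that a refresh in the finite-sum setting uses each of the $n$ components once.

\begin{algorithm}[h]
\caption{$(L_0,L_1)$--{\Spider}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $L_0$, $L_1$, $\epsilon$, and positive integers $S_1,S_2,q,K$
\For{$k=0,\dots,K-1$}
\If{$q$ divides $k$}
\State $v_k=\gr f(x_k;\cS)$ for a batch $\cS$ of size $S_1$
\Else
\State $v_k=v_{k-1}+\gr f(x_k;\cS)-\gr f(x_{k-1};\cS)$ for a batch $\cS$ of size $S_2$
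\EndIf
\State $x_{k+1}=x_k-\eta_kv_k$, where $\eta_k=\eta(v_k)$
\EndFor
\State \textbf{return} $\tilde x=x_R$, with $R$ uniform on $\{0,\dots,K-1\}$ and independent of the run
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Challenge.}
The curvature depends on $\gr F(x_k)$, but the stepsize sees only $v_k$. An inaccurate estimate can therefore produce a step that is too long, which harms both the objective and the next estimate. Lemma~\ref{lem} below bounds both effects by the same quantity.

\smallskip
The explicit complexity bounds follow the conventions of the original statements: a sample evaluated at two points is counted once, and $S_1,S_2,q$ are taken to be integers. We prove that the probability guarantees also hold when these three parameters are rounded up.

\subsection{Stochastic setting}

\begin{theorem}[Theorem 3 of \citealp{rldj}]\label{thm:stoch}
In the setting \eqref{eq:stoch}, suppose that Assumptions~\ref{as:smooth} and~\ref{as:noise} hold and $\epsilon<L_0/(20L_1)$. Run Algorithm~\ref{alg} with
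\[
S_1=\frac{4\sigma^2}{\epsilon^2},\qquad
S_2=\frac{48L_0\sigma}{L_1\epsilon},\qquad
q=\frac{2L_0\sigma}{L_1\epsilon},\qquad
K=\Big\lceil\frac{16\Delta L_0}{\epsilon^2}\Big\rceil .
\]
Then $\pr(\|\gr F(\tilde x)\|\le24\epsilon)\ge1/2$, and the gradient complexity is at most
\[
32\Delta\sigma\Big(L_1+24\frac{L_0^2}{L_1}\Big)\frac1{\epsilon^3}
+\frac{4\sigma^2}{\epsilon^2}
+2\sigma\Big(\frac{L_1}{L_0}+24\frac{L_0}{L_1}\Big)\frac1\epsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:stoch}. These parameters presuppose $L_1,\sigma>0$. We also show there that the usual {\Spider} epoch length $q\approx\sigma/\epsilon$ gives the same guarantee for all $L_1,\sigma\ge0$, at cost
\begin{equation}\label{eq:tuned}
\cO\Big(\frac{\Delta L_0\sigma}{\epsilon^3}+\frac{\Delta L_0+\sigma^2}{\epsilon^2}+1\Big).
\end{equation}

\subsection{Finite-sum setting}

\begin{theorem}[Theorem 4 of \citealp{rldj}]\label{thm:fs}
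In the setting \eqref{eq:fs}, suppose that Assumption~\ref{as:smooth} holds and $\epsilon<L_0/(20L_1)$. Run Algorithm~\ref{alg} with
\[
S_1=n,\qquad S_2=12\sqrt n,\qquad q=\sqrt n,\qquad
K=\Big\lceil\frac{16\Delta L_0}{\epsilon^2}\Big\rceil .
\]
Then $\pr(\|\gr F(\tilde x)\|\le24\epsilon)\ge1/2$, and the gradient complexity is at most
\[
208\,\Delta L_0\sqrt n\,\epsilon^{-2}+n+13\sqrt n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:fs}.

\medskip\noindent\textbf{Proof sketch.}
Assumption~\ref{as:smooth} enters only through the following lemma.

\begin{lemma}[One clipped step]\label{lem}
Let Assumption~\ref{as:smooth} hold and $\epsilon\le L_0/L_1$. Fix $x,v\in\R^d$ and put $\delta=\|v-\gr F(x)\|$. Every $z$ on the segment from $x$ to $x-\eta(v)v$ satisfies
\[
\|\gr F(z)-\gr F(x)\|\le\big(\E_\xi\|\gr f(z;\xi)-\gr f(x;\xi)\|^2\big)^{1/2}\le2\epsilon+\delta .
\]
\end{lemma}

At a mean value point of the segment, the lemma yields the count \eqref{eq:intro}. At the endpoint, it bounds the noise added to the estimator. Together these give the next statement, whose case $\tau=20\epsilon$ contains both theorems. Recall that $\delta_k=\|v_k-\gr F(x_k)\|$.

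\begin{prop}\label{prop}
Let Assumption~\ref{as:smooth} hold, and suppose that Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:cond}
\E\delta_k^2\le\frac{\epsilon^2}{4}\ \text{ at every refresh},\qquad
S_2\ge12(q-1),\qquad K\ge\frac{16\Delta L_0}{\epsilon^2}.
\end{equation}
Then for every real $\tau$ with $2\epsilon\le\tau\le L_0/L_1$,
\[
\pr\big(\|\gr F(\tilde x)\|>6\tau/5\big)\le10\epsilon/\tau .
\]
\end{prop}

Both statements are proved in Appendix~\ref{app:core}. The proposition also gives the higher-confidence version that \citet{rldj} mention without proof. For $0<p\le1/2$, run the algorithm with $2p\epsilon$ in place of $\epsilon$ and keep $\tau=20\epsilon$. Then $\|\gr F(\tilde x)\|\le24\epsilon$ with probability at least $1-p$. The complexity bounds of the two theorems grow by factors of at most $(2p)^{-3}$ and $(2p)^{-2}$, respectively.

\medskip\noindent\textbf{The descent inequality is not needed.}
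The original proof rests on
\[
F(x_{k+1})\le F(x_k)-\tfrac18\eta_k\|v_k\|^2+\tfrac58\eta_k\delta_k^2 .
\]
Our argument applies even where this is false. Delete the entry $1/(2L_0)$ from \eqref{eq:eta}, and make no move when $v=0$. The only change in Appendix~\ref{app:core} is that the minimum in \eqref{eq:gain} loses its first entry, so both theorems remain true. Now take $F(x)=L_0x^2/2$ on $\R$ with exact gradients. From any point with $0<|x_k|<\epsilon/(2L_0)$, the step has length $\epsilon/L_0$ and strictly increases $F$, although $\delta_k=0$.

\medskip\noindent\textbf{Lower bounds.}
Problems satisfying Assumption~\ref{as:smooth} with $L_1=0$ satisfy it for every $L_1$. As \citet{rldj} observe, the lower bounds for smooth problems therefore apply. These are $\Omega(\epsilon^{-3})$ in the stochastic setting \citep{arjevani} and $\Omega(\sqrt n\,\epsilon^{-2})$ for finite sums with $n=\cO(\epsilon^{-4})$ \citep{fang}. They show that the rates are optimal and play no part in our proofs.

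\section{Conclusion}

The guarantees for $(L_0,L_1)$--{\Spider} follow from one property of its stepsize: during a step, gradients move by at most $2\epsilon$ plus the estimation error. The resulting count of non-stationary iterates is deterministic and holds for any directions. Hence any other estimator with $\E\delta_k\le\epsilon$ along the iterates has the same stationarity guarantee under this stepsize.

\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}

At a refresh, $\E\delta_k^2\le\sigma^2/S_1\le\epsilon^2/4$. Also $S_2\ge24(q-1)$, whether or not the parameters are rounded up. Thus \eqref{eq:cond} holds, and Proposition~\ref{prop} with $\tau=20\epsilon$ gives the probability bound.

\medskip\noindent\textbf{Total gradient complexity.}
The number of samples is at most
\begin{equation}\label{eq:cost}
\lceil K/q\rceil S_1+KS_2\le S_1+\Big(\frac{16\Delta L_0}{\epsilon^2}+1\Big)\Big(\frac{S_1}{q}+S_2\Big).
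\end{equation}
Substituting $S_1=4\sigma^2/\epsilon^2$ and $S_1/q+S_2=(2\sigma/\epsilon)(L_1/L_0+24L_0/L_1)$ gives the stated bound. \qed

\medskip
For \eqref{eq:tuned}, take instead $q=\lfloor\sigma/\epsilon\rfloor+1$, $S_1=4q^2$ and $S_2=12q$. Then \eqref{eq:cond} holds again, and \eqref{eq:cost} applies with $S_1/q+S_2=16q$.

\section{Proof of Theorem~\ref{thm:fs}}\label{app:fs}

At a refresh, $\delta_k=0$. Also $S_2\ge12\sqrt n\ge12(q-1)$, whether or not the parameters are rounded up. Proposition~\ref{prop} with $\tau=20\epsilon$ gives the probability bound. The complexity is \eqref{eq:cost} with $S_1=n$ and $S_1/q+S_2=13\sqrt n$. \qed

\section{Proofs of the Deferred Statements}\label{app:core}

\subsection{Proof of Lemma~\ref{lem}}

The first inequality is Jensen's. For the second, write $\eta=\eta(v)$. Since $\|z-x\|\le\eta\|v\|\le\epsilon/L_0\le1/L_1$, Assumption~\ref{as:smooth} applies. With $\|\gr F(x)\|\le\|v\|+\delta$ and \eqref{eq:clip}, it bounds the middle term by
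\[
L_0\eta\|v\|+L_1\eta\|v\|^2+L_1\eta\|v\|\,\delta\le\epsilon+\epsilon+\delta . \tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop}}

\textbf{Counting bad iterates.}
Call $k$ \emph{bad} if $\|\gr F(x_k)\|>6\tau/5$, and let $N$ be the number of bad $k<K$. If $k$ is bad, then $5\delta_k>\tau$ or $\|v_k\|>\tau$. In the second case, because $2\epsilon\le\tau\le L_0/L_1$, the non-negative quantity
\begin{equation}\label{eq:gain}
a_k:=\frac{L_0}{\epsilon}\,\eta_k\|v_k\|^2=\min\Big\{\frac{\|v_k\|^2}{2\epsilon},\ \|v_k\|,\ \frac{L_0}{L_1}\Big\}
\end{equation}
is at least $\tau$. Hence $\tau N\le\sum_{k<K}(a_k+5\delta_k)$.

By the mean value theorem, $F(x_k)-F(x_{k+1})=\eta_k\langle\gr F(z),v_k\rangle$ for some $z$ between $x_k$ and $x_{k+1}$. Lemma~\ref{lem} gives $\|v_k-\gr F(z)\|\le2\epsilon+2\delta_k$. So by Cauchy--Schwarz and $L_0\eta_k\|v_k\|\le\epsilon$,
\[
a_k-\frac{L_0}{\epsilon}\big(F(x_k)-F(x_{k+1})\big)
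=\frac{L_0\eta_k}{\epsilon}\big\langle v_k-\gr F(z),v_k\big\rangle\le2\epsilon+2\delta_k .
\]
Summing over $k$, we obtain on every run
\begin{equation}\label{eq:count}
\tau N\le\frac{L_0\Delta}{\epsilon}+\sum_{k<K}(2\epsilon+7\delta_k).
\end{equation}

\noindent\textbf{Taking the expectation.}
Suppose that $k+1<K$ is not a refresh. Condition on the batches up to step $k$, which determine $x_k$, $v_k$ and $x_{k+1}$. The error $v_{k+1}-\gr F(x_{k+1})$ is then the fixed vector $v_k-\gr F(x_k)$ plus the average of $S_2$ independent centered copies of $\gr f(x_{k+1};\xi)-\gr f(x_k;\xi)$. Cross terms vanish and centering does not increase a second moment, so Lemma~\ref{lem} gives
\[
\E\delta_{k+1}^2\le\E\delta_k^2+\frac{\E(2\epsilon+\delta_k)^2}{S_2}.
\]
Whenever $\E\delta_k^2\le\epsilon^2$, we have $\E\delta_k\le\epsilon$, and the last term is at most $9\epsilon^2/S_2$. By induction and \eqref{eq:cond}, if $k$ comes $j\le q-1$ steps after a refresh, then
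\[
\E\delta_k^2\le\frac{\epsilon^2}{4}+\frac{9j\epsilon^2}{S_2}\le\epsilon^2 .
\]
Thus $\E\delta_k\le\epsilon$ for all $k<K$. The output index is uniform and independent of the run, so \eqref{eq:count} yields
\[
\pr\big(\|\gr F(\tilde x)\|>6\tau/5\big)=\frac{\E N}{K}
\le\frac1\tau\Big(\frac{\epsilon}{16}+2\epsilon+7\epsilon\Big)\le\frac{10\epsilon}{\tau}. \tag*{$\square$}
\]

\end{document}
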